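# The Price of Binary Factors in L1 Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix factorization in the component-wise L1 norm (L1-NMF) minimizes $\|X-WH\|_1$ over nonnegative factors of inner dimension $r$. Seraghiti, Dubrulle, Vandaele and Gillis recently found a binary matrix whose best rank-one L1-NMF is not binary: binary factors increase the error by about 1.5%. We study how large this loss can be for binary inputs. Our first contribution is the exact answer for $r=1$. The worst-case ratio between the binary and nonnegative optima is $c^4/(c^4-2c+2)=1.1134\ldots$, where $c$ is the real root of $c^3=2c^2+1$. Explicit matrices approach this ratio, and a rounding algorithm guarantees it in time linear in the size of the sparse input, after one sort. Our second contribution concerns the weighted model, in which the zeros of $X$ have weight $\lambda$. For $r=1$ and $0<\lambda\le 1/10$, the worst-case ratio is exactly $1/(2\lambda)$. Our third contribution is that the unweighted ratio is at most $7$ for $r=2$ and unbounded for every $r\ge3$.

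## 1. Introduction

Given a binary matrix $X\in\{0,1\}^{m\times n}$ and a rank $r$, consider the two optimal values

$$N_r(X)=\inf_{W\in\mathbb R_+^{m\times r},\ H\in\mathbb R_+^{r\times n}}\|X-WH\|_1,\qquad B_r(X)=\min_{U\in\{0,1\}^{m\times r},\ V\in\{0,1\}^{r\times n}}\|X-UV\|_1 .$$

Here $\|\cdot\|_1$ is the sum of the absolute values of the entries, and both products are ordinary matrix products. The first problem is L1-NMF and the second is binary matrix factorization (BMF). Clearly $N_r\le B_r$. We define the *gap* $\Gamma_r$ as the smallest constant such that

$$B_r(X)\le\Gamma_r\,N_r(X)\quad\text{for all binary matrices }X,$$

with $\Gamma_r=\infty$ if there is none.

The gap matters at two points in the work of Seraghiti, Dubrulle, Vandaele and Gillis [8]. First, they give a $4\times5$ matrix with $B_1=7$ and $N_1\le2+2\sqrt6$, so that $\Gamma_1>1.014$. This example invalidates an earlier argument for the NP-hardness of rank-one L1-NMF, and their new reduction is designed to get around it. Second, they observe that their sparse coordinate descent method, sCD, stays binary when the data and the initial factors are binary, and they suggest using it for BMF. The gap measures what such a run gives up, even when it finds the best binary factors.

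They also introduce weighted L1-NMF (wL1-NMF), whose error on binary data is

$$\ell_\lambda(X,Y)=\sum_{X_{ij}=1}|1-Y_{ij}|+\lambda\sum_{X_{ij}=0}Y_{ij},\qquad Y=WH .$$

For $\lambda\in(0,1]$, we write $\Gamma_r(\lambda)$ for the gap when both optima are measured with $\ell_\lambda$. Thus $\Gamma_r=\Gamma_r(1)$.

**Outline and contributions.** Section 2 reviews earlier work. Sections 3, 4 and 5 prove the following three results, in this order.

1. The rank-one gap is $\Gamma_1=\gamma_*=1.1134\ldots$ (Theorem 3.1). Moreover, any nonnegative rank-one approximation of a binary matrix can be rounded to a binary one whose error is at most $\gamma_*$ times as large. This takes $\mathcal O(\operatorname{nnz}(X)+n+m\log m)$ operations, where $\operatorname{nnz}(X)$ is the number of ones in $X$.
2. For $0<\lambda\le1/10$, we have $\Gamma_1(\lambda)=1/(2\lambda)$ (Theorem 4.1). This range contains the values of $\lambda$ selected in the main experiments of [8].
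3. We have $\gamma_*\le\Gamma_2\le7$, and $\Gamma_r=\infty$ for all $r\ge3$ (Theorem 5.1).

Throughout, $e$ and $J$ denote all-ones vectors and matrices, and $x_j$ is the $j$th column of $X$.

## 2. Binary versus nonnegative factors: previous works

Gillis and Vavasis [5] proved that two neighboring rank-one problems have no gap. A $\{\pm1\}$ matrix has an optimal L1 approximation with $\{\pm1\}$ factors, and a binary matrix has an optimal $\ell_0$ approximation with binary factors. The example of [8] shows that this fails for binary matrices in the L1 norm.

The best previous upper bound that we know comes from column selection. We also use this result in Section 5.

**Theorem 2.1** (Chierichetti et al. [2, Theorem 3], case $p=1$). *Every real matrix $X$ has a submatrix $C$ consisting of at most $r$ of its columns such that*

$$\min_V\|X-CV\|_1\le(r+1)\min_{\operatorname{rank}Y\le r}\|X-Y\|_1 .$$

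For $r=1$ and binary $X$, the column $C$ is binary, and an optimal $V$ is given by majority votes. Hence the known range was $1.014<\Gamma_1\le2$.

Rank-one BMF is NP-hard [5]. It has a 2-approximation algorithm [9] and approximation schemes [1, 4]. These guarantees are relative to the binary optimum, so they do not bound the gap. The two steps of our rounding algorithm are known heuristics: Zhang et al. [11] threshold the factors of an NMF, and Koyutürk and Grama [6] update a binary factor by majority vote. Our contribution is the sharp guarantee.

For exact factorizations, Watson [10] showed that the binary and nonnegative ranks of a binary matrix agree when the nonnegative rank is at most three, and can differ when it is four; see [7] for a survey of binary rank. His example gives $\Gamma_4=\infty$. Theorem 5.1 shows that, for approximate factorizations, the gap is already infinite at rank three.

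## 3. The gap of rank-one L1-NMF

Define $\gamma_*$ by

$$1-\frac1{\gamma_*}=\max_{c\ge1}\ \frac{2(c-1)^2}{c^2(c^2+1)} .\tag{3.1}$$

For $c>1$, the derivative of this fraction has the sign of $1+2c^2-c^3$. The maximum is therefore attained at the real root $c_*=2.2055\ldots$ of $c^3=2c^2+1$. Since $c_*^2+1=c_*^2(c_*-1)$, we obtain

$$\gamma_*=\frac{c_*^4}{c_*^4-2c_*+2}=1.1134\ldots$$

The upper bound uses the following procedure.

> **Algorithm 1** $[u,v]=\texttt{round}(X,w)$
>
> INPUT: $X\in\{0,1\}^{m\times n}$, $w\in\mathbb R_+^m$. OUTPUT: $u\in\{0,1\}^m$, $v\in\{0,1\}^n$.
>
> 1. Order the rows so that $w_1\ge\dots\ge w_m$.
> 2. With $g_j(k)=2\sum_{i\le k}X_{ij}-k$, find $k\in\{0,\dots,m\}$ maximizing $\sum_j\max(0,g_j(k))$.
> 3. Set $u_i=1$ if and only if $i\le k$, and $v_j=1$ if and only if $g_j(k)>0$.

**Theorem 3.1.** *We have $\Gamma_1=\gamma_*$. More precisely:*

*(i) There is an explicit sequence of binary matrices along which $B_1/N_1\to\gamma_*$.*

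*(ii) For every binary $X$ and all $w,h\ge0$, the output of Algorithm 1 satisfies*

$$\|X-uv^\top\|_1\le\gamma_*\|X-wh^\top\|_1 .$$

*It can be computed in $\mathcal O(\operatorname{nnz}(X)+n+m\log m)$ operations.*

Replacing real factors by their absolute values cannot increase the error. Hence $\gamma_*$ is also the gap between rank-one BMF and unconstrained rank-one L1 approximation.

### 3.1. The extremal matrices

Let $Z\in\{0,1\}^{n\times n}$ have exactly $d<n/2$ ones in every row and column. Put $k=n-2d$, and border $Z$ with $k$ rows and $k$ columns of ones:

$$X=\begin{pmatrix}J_{k\times k}&J_{k\times n}\\ J_{n\times k}&Z\end{pmatrix}.$$

**Lemma 3.2.** *With $c=\sqrt{n/k}$,*

$$B_1(X)=kn+B_1(Z),\qquad N_1(X)\le kn+nd-k^2(c-1)^2 .$$

*Proof.* For binary $u,v$, we have $\|X-uv^\top\|_1=\operatorname{nnz}(X)-u^\top(2X-J)v$. Selecting a row or column of ones never increases the error. We may thus take $u=(e,e-u')$ and $v=(e,e-v')$ with $u',v'\in\{0,1\}^n$. All row and column sums of $2Z-J$ equal $-k$, so the terms linear in $u'$ and $v'$ cancel:

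$$u^\top(2X-J)v=k^2+kn+u'^\top(2Z-J)v' .$$

Since $\operatorname{nnz}(X)=k^2+2kn+nd$, we get $\|X-uv^\top\|_1=kn+\|Z-u'v'^\top\|_1$. This proves the first claim.

For the second, take $w=(ce,e)$ and $h=(e,e/c)$. The two off-diagonal blocks are fitted exactly, and the error is

$$k^2(c-1)+nd\Big(1-\frac1c\Big)+\frac{n(n-d)}c=nd+k^2(2c-1)=kn+nd-k^2(c-1)^2 .\qquad\square$$

It remains to choose $Z$ so that binary factors do little better than zero. Let $q$ be a large prime, let $n=q-1$, and let $d=\lfloor(1-c_*^{-2})n/2\rfloor$. For $1\le i,j\le n$, set

$$Z_{ij}=1\iff (ij\bmod q)\in\{1,\dots,d\}.$$

Every row and column has $d$ ones. The multiplicative characters $\chi$ modulo $q$ form an orthogonal basis of $\mathbb C^n$, and $Z\chi=\big(\sum_{x=1}^d\chi(x)\big)\bar\chi$. By the Pólya–Vinogradov inequality [3, Chapter 23], this sum is $\mathcal O(\sqrt q\log q)$, uniformly in $d$ and in nonprincipal $\chi$. Thus $Z-\frac dnJ$ has spectral norm $\mathcal O(\sqrt n\log n)$.

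As $2d<n$, it follows that $u^\top(2Z-J)v\le\mathcal O(n^{3/2}\log n)$ for all binary $u,v$. Therefore $B_1(Z)=nd-o(n^2)$. Finally, $kn+nd=k^2c^2(c^2+1)/2$, and $c\to c_*$ as $q\to\infty$. Lemma 3.2 gives

$$\limsup_{q\to\infty}\frac{N_1(X)}{B_1(X)}\le1-\frac{2(c_*-1)^2}{c_*^2(c_*^2+1)}=\frac1{\gamma_*} .$$

Together with part (ii), this proves Theorem 3.1(i).

### 3.2. Two scalar inequalities

In the rest of Section 3, we write

$$\gamma=\gamma_*,\qquad\varepsilon=\gamma-1,\qquad\kappa=\gamma\varepsilon/2 .$$

Since $\gamma>1.113$, we have $\kappa>1/16$.

**Lemma 3.3.** *Let $c>1$, $0<\alpha<1$ and $\rho=\gamma/c-\varepsilon/2$. Then*

$$\alpha-\rho\le\frac{\kappa(c-1)}{1-\alpha}\qquad\text{and}\qquad1-\frac{\gamma/c+\kappa}{\alpha}\le\frac{\kappa(c-1)}{1-\alpha}.\tag{3.2}$$

*Proof.* We claim that, for all $D>0$,

$$\frac{D(D+1)}2\le\gamma\Big(\frac{D(D-1)}2+\frac Dc+c-1\Big).$$

For $D\le1$, this follows from $D/c+c-1\ge D$. For $D\ge1$, the expression in parentheses is at least $D(D+1)/2-(\sqrt D-1)^2$, and the claim follows from (3.1) applied to $\sqrt D$. Rearranged, the claim reads

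$$D\,(1-\rho-\varepsilon D/2)\le\gamma(c-1).$$

The choice $D=2(1-\alpha)/\varepsilon$ gives the first inequality.

For the second, put $x=\sqrt{c-1}$. By the Cauchy–Schwarz inequality and $\kappa>1/16$,

$$\frac{\gamma/c+\kappa}\alpha+\frac{\kappa(c-1)}{1-\alpha}\ge\Big(\sqrt{\frac\gamma{1+x^2}+\frac1{16}}+\frac x4\Big)^2 .$$

The right-hand side is at least one if $x\ge3$. For $x<3$, it is at least one provided that

$$16\gamma\ge(1+x^2)\big((4-x)^2-1\big)=15-8x+x^2(4-x)^2 .$$

On $[0,4]$, we have $x(4-x)^2\le256/27$ and $x^2(4-x)^2\le16$. The last expression is therefore at most

$$15+\min\Big(\frac{40x}{27},\,16-8x\Big)\le15+\frac{70}{27}<17.6<16\gamma .\qquad\square$$

### 3.3. Analysis of the rounding algorithm

For $y>0$, let $u(y)$ be the indicator vector of $\{i:w_i>y\}$. We draw $y$ uniformly from $(0,\tau)$ and approximate each column by the better of $0$ and $u(y)$. The expected error in column $j$ is

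$$b_j(\tau)=\frac1\tau\int_0^\tau\min\big(\|x_j\|_1,\ \|x_j-u(y)\|_1\big)\,dy ,$$

which is continuous in $\tau>0$. We say that column $j$ is *bad at $\tau$* if $b_j(\tau)>\gamma\|x_j-h_jw\|_1$.

A column with $h_j=0$ is never bad. Nor is column $j$ bad at $\tau=1/h_j$: always choosing $u(y)$ then gives the expected error $\|x_j-\min(h_jw,e)\|_1\le\|x_j-h_jw\|_1$. The difficulty is to find one $\tau$ that suits all columns. The key is that $\tau$ cannot be too large for one column and too small for another.

**Lemma 3.4.** *If $\tau h_j>1>\tau h_{j'}>0$, then columns $j$ and $j'$ are not both bad at $\tau$.*

*Proof.* Rescale $w$ and $h$ so that $\tau=1$, leaving $wh^\top$ unchanged. Write $h_j=1/\alpha$ and $h_{j'}=1/(\alpha c)$, where $0<\alpha<1<\alpha c$. For $R\in[0,1]$ and $t\ge0$, define

$$\phi(R,t)=\max\big(1-R-\gamma|1-t|,\ R-\gamma t\big).$$

Suppose that an entry $t$ of $wh^\top$ is rounded to one with probability $R$. Its expected new error, minus $\gamma$ times its old error, equals the first term of $\phi$ if the data entry is one, and the second if it is zero. For $t\ge1$, the first term is the larger.

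Call a function $R$ *admissible* if $R(s)=\int_0^{\min(s,1)}\pi(y)\,dy$ for a step function $\pi$ with values in $[0,1]$. If a column chooses $u(y)$ with probability $\pi(y)$ and $0$ otherwise, then its $i$th entry is rounded to one with probability $R(w_i)$. Choosing the better of the two vectors does at least as well. Put

$$f_1(s)=\phi\Big(\min(s,1),\frac s\alpha\Big),\qquad f_2(s)=\phi\Big(R(s),\frac s{\alpha c}\Big).$$

If both columns are bad, then

$$\sum_if_1(w_i)>0\quad\text{and}\quad\sum_if_2(w_i)>0\ \text{ for every admissible }R.\tag{3.3}$$

If $\alpha c\le\gamma$, take $R(s)=\min(s,1)$. With $t=s/(\alpha c)$, we have $\min(t,1)\le R(s)\le\gamma t$. Hence $f_2\le0$, contradicting (3.3).

Now assume $\alpha c>\gamma$. We contradict (3.3) by finding an admissible $R$ and a number $D>0$ such that $f=f_1+Df_2\le0$ on $[0,\infty)$. In all cases $f(0)=0$, and $f$ is nonincreasing on $[\alpha c,\infty)$. Moreover,

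$$f_1(s)=1-\min(s,1)-\gamma\Big(\frac s\alpha-1\Big)\quad\text{for }s\ge\alpha ,\tag{3.4}$$

which is convex in $s$. Let $\rho=\gamma/c-\varepsilon/2$, and note that $\rho<\alpha$.

**Case 1: $\rho<0$.** Take $R=0$ and $D=(1-\alpha)c/\gamma$. Then $f$ is convex on $[0,\alpha]$ and on $[\alpha,\alpha c]$, so it suffices to check $s=\alpha$ and $s=\alpha c$. We have $f_1(\alpha)=1-\alpha$ and $f_2(\alpha)=\max(\gamma/c-\varepsilon,-\gamma/c)=-\gamma/c$, so $f(\alpha)=0$. Also $\gamma(1-1/c)>\gamma-\varepsilon/2>1$, which gives

$$f(\alpha c)=D-\gamma(c-1)<c-\gamma(c-1)<0 .$$

**Case 2: $\rho\ge0$.** Take

$$D=\frac{2(1-\alpha)}\varepsilon,\qquad\sigma=\min\Big(\rho+1-\alpha,\ \frac{\gamma/c+\kappa}\alpha\Big).$$

Let $R$ interpolate linearly between $R(0)=0$, $R(\alpha)=\rho$ and $R(1)=\sigma$, and be constant afterwards. It is admissible because $0\le\rho\le\alpha$ and $\rho\le\sigma\le\rho+1-\alpha$.

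On each of $[0,\alpha]$, $[\alpha,1]$ and $[1,\alpha c]$, the functions $f_1$ and $f_2$ are maxima of affine functions, so $f$ is convex. Three points remain to be checked.

- At $s=\alpha$, both terms of $f_2$ equal $-\varepsilon/2$. Hence $f(\alpha)=1-\alpha-D\varepsilon/2=0$.
- At $s=1$, (3.4) gives $f_1(1)/D=-\kappa/\alpha$, while
$$f_2(1)=\max\Big(\frac\gamma{\alpha c}-\varepsilon-\sigma,\ \sigma-\frac\gamma{\alpha c}\Big).$$
The second term is at most $\kappa/\alpha$ by the definition of $\sigma$. The first term is negative. This is clear if $\sigma=(\gamma/c+\kappa)/\alpha$, and otherwise the term equals $(1-\alpha)\big(\frac\gamma{\alpha c}-1\big)-\frac\varepsilon2<0$. Hence $f(1)\le0$.
- At $s=\alpha c$, we have $f(\alpha c)/D=1-\sigma-\kappa(c-1)/(1-\alpha)$. By (3.2), this is nonpositive for both possible values of $\sigma$. $\square$

*Proof of Theorem 3.1(ii).* Let $T_+$ be the set of $\tau>0$ at which some column with $\tau h_j>1$ is bad. Let $T_-$ be the set of $\tau>0$ at which some column with $0<\tau h_j<1$ is bad. Both sets are open, and they are disjoint by Lemma 3.4. Neither is all of $(0,\infty)$, since $T_+$ omits all small $\tau$ and $T_-$ omits all large $\tau$.

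As $(0,\infty)$ is connected, some $\tau$ lies in neither set. No column is bad at this $\tau$, so

$$\sum_jb_j(\tau)\le\gamma\|X-wh^\top\|_1 .$$

Hence some $u(y)$, paired with its best binary $v$, meets the required bound. This $u(y)$ selects the first $k$ rows for some $k$, and the resulting error is $\operatorname{nnz}(X)-\sum_j\max(0,g_j(k))$. Algorithm 1 minimizes this quantity over $k$.

For the cost, sort $w$, and list the ones of every column in the new order by one pass over the rows. Between consecutive ones, $g_j$ is affine with slope $-1$. Thus $\max(0,g_j)$ is a sum of at most $\operatorname{nnz}(x_j)$ affine pieces, each supported on an interval of values of $k$. Record the two coefficients of each piece at the start of its interval, and their negatives just after its end. Two cumulative sums then give the objective of step 2 for all $k$. $\square$

## 4. The gap of rank-one wL1-NMF

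Downweighting the zeros makes the gap much larger, and the extremal matrices become sparse.

**Theorem 4.1.** *For every $\lambda\in(0,1]$, we have $\frac1{2\lambda}\le\Gamma_1(\lambda)\le\frac{\gamma_*}\lambda$. If $\lambda\le1/10$, then $\Gamma_1(\lambda)=\frac1{2\lambda}$.*

*Proof.* The bound $\gamma_*/\lambda$ follows from Theorem 3.1 and

$$\lambda\|X-Y\|_1\le\ell_\lambda(X,Y)\le\|X-Y\|_1 .\tag{4.1}$$

**The lower bound.** For an integer $k\ge1/\lambda$, take the adjacency matrix of a star with $k$ leaves:

$$X=\begin{pmatrix}0&e^\top\\ e&0_{k\times k}\end{pmatrix},\qquad w=h=\big(\sqrt k,\ e/\sqrt k\big).$$

All ones are fitted exactly, and $\ell_\lambda(X,wh^\top)=2\lambda k$. A binary solution that selects $p$ leaf rows and $q$ leaf columns has error at least $2k-p-q+\lambda pq$. This function is affine in each variable, so its minimum on $[0,k]^2$ is attained at a corner. That minimum is $\min(k,\lambda k^2)=k$.

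**The upper bound for $\lambda\le1/10$.** Put

$$\gamma=\frac1{2\lambda},\qquad a=\frac{1-2\lambda}{1+\lambda},\qquad b=\frac{1+2\lambda}{1-\lambda}.$$

Then $a<1<b\le1/a$. By monotonicity in $\lambda$,

$$a^4\ge(8/11)^4>4/15\ge2\lambda b .\tag{4.2}$$

Given $w,h\ge0$, we construct random binary $u,v$ whose expected error in each column is at most $\gamma$ times that of $wh^\top$. Zero entries of $w$ and $h$ are rounded to zero, which leaves the error in those rows and columns unchanged. We may therefore assume $w,h>0$ and, after rescaling, $\sum_iw_i=1$. Write $z_j=1/h_j$ and $w(S)=\sum_{i\in S}w_i$.

Suppose that an entry $t$ is rounded to one with probability $R$. Its expected new error, minus $\gamma$ times its old error, is at most $t\,(\psi(R,t)-\frac12)$, where

$$\psi(R,t)=\max\Big(\frac{1-R}t-\gamma\Big|\frac1t-1\Big|+\frac12,\ \frac{\lambda R}t\Big).$$

With $R_{ij}=\mathbb P(u_iv_j=1)$, it thus suffices to achieve

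$$\sum_iw_i\,\psi(R_{ij},w_i/z_j)\le\tfrac12\quad\text{for every }j.\tag{4.3}$$

Two properties follow directly from the formula for $\psi$.

- (P1) The function $\psi(0,t)$ is positive exactly for $a<t<b$, and zero elsewhere. Its maximum is $3/2$, at $t=1$. As a function of $1/t$, it is convex on either side of this peak.
- (P2) If $t\ge2\lambda$, then $\psi(R,t)\le3/2-R$.

Call column $j$ *heavy* if $\sum_iw_i\psi(0,w_i/z_j)>1/2$. The other columns satisfy (4.3) with $v_j=0$, so we may assume that heavy columns exist. By (P1), the *window* $I_j=\{i:az_j<w_i<bz_j\}$ of a heavy column has $w(I_j)>1/3$.

No three heavy columns have values $z,z',z''$ with $z\le az'$ and $z'\le az''$. Indeed, consider

$$\psi(0,s/z)+\psi(0,s/z')+\psi(0,s/z'').$$

Each term vanishes at the peaks of the other two. The sum therefore equals $3/2$ at each peak, and it vanishes for small and large $s$. By the convexity in (P1), it is at most $3/2$ everywhere. Averaging over $s=w_i$ with weights $w_i$ shows that one of the three columns is not heavy.

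Let $z_-$ and $z_+$ be the smallest and largest values of $z_j$ among heavy columns.

*Case 1: $az_-\ge2\lambda z_+$.* Select all heavy columns, and the union $S$ of their windows. For heavy $j$ and $i\in S$, we have $w_i/z_j\ge2\lambda$, so $\psi(1,w_i/z_j)\le1/2$ by (P2). Rows outside $S$ contribute zero by (P1). Hence (4.3) holds.

*Case 2: $az_-<2\lambda z_+$.* By (4.2), $z_+>bz_-/a^3$. By the observation on three columns, every heavy column belongs to one of the disjoint sets

$$C_1=\{j\text{ heavy}:z_j<z_-/a\},\qquad C_2=\{j\text{ heavy}:z_j>az_+\}.$$

Let $S_k$ be the union of the windows of $C_k$, and let $P_k=w(S_k)>1/3$. On $S_1$ we have $w_i<bz_-/a$, and on $S_2$ we have $w_i>a^2z_+>bz_-/a$. So $S_1$ and $S_2$ are disjoint, and $P_1+P_2\le1$.

Define $R_k=\frac32-\frac1{2P_k}>0$. Since $1/P_1+1/P_2\ge4$, we have $R_1+R_2\le1$. With probability $R_k$, select the rows $S_k$ and the columns $C_k$. With the remaining probability, select nothing.

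For $j\in C_k$ and $i\in S_k$, we have $w_i/z_j>a^2\ge2\lambda$. By (P1) and (P2), the sum in (4.3) is at most $P_k(3/2-R_k)=1/2$. $\square$

For $r=1$ and binary data and factors, all breakpoints in the sCD subproblems are $0$ or $1$, whatever the value of $\lambda$. Hence, for $\lambda=0.01$ and the $101\times101$ star matrix, every binary initialization of sCD ends with at least $50$ times the optimal wL1-NMF error.

## 5. The gap at higher ranks

**Theorem 5.1.** *We have $\gamma_*\le\Gamma_2\le7$, and $\Gamma_r=\infty$ for every $r\ge3$.*

By (4.1), it follows that for every $\lambda\in(0,1]$, the gap $\Gamma_r(\lambda)$ is finite if and only if $r\le2$.

At rank two, we reduce to a family of matrices with no gap. Let $M=J_{3\times3}-I_3$.

**Lemma 5.2.** *Let $X'$ be obtained from $M$ by taking $\mu_i\ge0$ copies of row $i$ and $\nu_j\ge0$ copies of column $j$, and adding zero rows and columns. Then $B_2(X')=N_2(X')$.*

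*Proof.* A binary matrix with at most two distinct nonzero rows, or columns, has an exact binary factorization with $r=2$. We may thus assume that all $\mu_i,\nu_j>0$.

Equal rows, and then equal columns, can be given equal factors without increasing the error. It therefore suffices to prove

$$B_2(X')\le\sum_{i,j}\mu_i\nu_j|M_{ij}-Y_{ij}|\tag{5.1}$$

for every singular nonnegative $3\times3$ matrix $Y$.

If the entries of $A^{-1}$ are at most $\beta$ in absolute value, then $\|A-Y\|_1\ge1/\beta$. Indeed, a null vector $x\ne0$ of $Y$ satisfies $x=A^{-1}(A-Y)x$, so $\|x\|_\infty\le\beta\|A-Y\|_1\|x\|_\infty$. Since $M^{-1}=J/2-I$, we get $\|M-Y\|_1\ge2$.

Choose $i$ minimizing $\mu_i$ and $j$ minimizing $\nu_j$, and put $\omega=\mu_i\nu_j$. If $i=j$, replacing $M_{ii}$ by $2$ makes row $i$ the sum of the other two. This gives a binary factorization with error $2\omega$, and (5.1) follows.

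Otherwise, we may assume $(i,j)=(1,2)$. The smallest weight $\omega'$ among the other eight positions is attained in row 1 or column 2. Consider four modifications of $M$: replace row 1 by zero or by row 2, or replace column 2 by zero or by column 1. Each changes position $(1,2)$ and one other position, and together they cover the four other positions of row 1 and column 2. Hence $B_2(X')\le\omega+\omega'$.

Now let $A$ be $M$ with its $(1,2)$ entry replaced by $Y_{12}\ge0$. Then $\det A=1+Y_{12}$, and each cofactor of $A$ is $\pm1$ or $\pm Y_{12}$. So $\|A-Y\|_1\ge1$, and the right-hand side of (5.1) is at least

$$\omega\|M-Y\|_1+(\omega'-\omega)\|A-Y\|_1\ge\omega+\omega' .\qquad\square$$

*Proof of Theorem 5.1.* **The upper bound for $r=2$.** By Theorem 2.1, $X$ has two columns $a,b$, possibly equal, whose real span approximates the columns of $X$ with total error at most $3N_2(X)$. Partition the rows into sets $S_0,S_1,S_2,S_3$ according to whether $(a_i,b_i)$ is $(0,0)$, $(0,1)$, $(1,0)$ or $(1,1)$. A vector $y$ in the span is zero on $S_0$ and equals a constant $y_k$ on $S_k$, with $y_3=y_1+y_2$.

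We claim that, for any binary $x$, one of $0$, $a$, $b$ and $(a+b)\bmod2$ is at least as close to $x$ as $y$ is. These four vectors vanish on $S_0$, and their values on $S_1,S_2,S_3$ are the four binary patterns with an even number of ones.

For $k=1,2,3$, let $z_k\in\{0,1\}$ minimize $G_k(t)=\sum_{i\in S_k}|x_i-t|$, and put $\delta_k=G_k(1-z_k)-G_k(z_k)$. Then

$$G_k(t)\ge G_k(z_k)+\delta_k|t-z_k|\quad\text{for all real }t.$$

If $z$ has an even number of ones, it proves the claim. Otherwise, $\sum_k|y_k-z_k|\ge|z_1+z_2-z_3|\ge1$, so the error of $y$ exceeds that of $z$ by at least $\min_k\delta_k$. Flipping the $z_k$ with the smallest $\delta_k$ then proves the claim.

Applying the claim to each column gives a matrix $X'$ as in Lemma 5.2, with $\|X-X'\|_1\le3N_2(X)$. Consequently,

$$B_2(X)\le\|X-X'\|_1+N_2(X')\le2\|X-X'\|_1+N_2(X)\le7N_2(X).$$

**The lower bound for $r=2$.** Let $\beta=B_1(X)>0$, and let $\tilde X$ be block diagonal with blocks $X$ and $J_{2\beta\times2\beta}$. Then $N_2(\tilde X)\le N_1(X)$.

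Suppose that a binary factorization of $\tilde X$ has error less than $\beta$. Some row of the second block is then fitted exactly, so one of the two rank-one terms selects at least $\beta$ columns of that block. This term selects no row of $X$, since that would cost at least $\beta$. The other term alone approximates $X$, at a cost of at least $\beta$, a contradiction. Thus $B_2(\tilde X)\ge B_1(X)$, and $\Gamma_2\ge\Gamma_1$.

**The case $r\ge3$.** We combine two familiar ingredients: the half-integral solution of the triangle system, and partial matrices, which Watson [10] uses to separate exact ranks. Let $e_1,\dots,e_r$ be the unit vectors. Let $T\in\{0,1\}^{3\times r}$ have the rows $e_1+e_2$, $e_2+e_3$ and $e_1+e_3$, and put $g=(e_1+e_2+e_3)/2$, so that $Tg=e$. With $k$ copies of $T$ in $W$ and $k$ copies of $I_r$ in $H$, set

$$W=\begin{pmatrix}T\\ \vdots\\ T\\ I_r\end{pmatrix},\qquad H=\begin{pmatrix}I_r&\cdots&I_r&g\end{pmatrix}.$$

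The product $WH$ is binary, except for three entries equal to $1/2$ in the block $I_rg$. Replace these by zero to obtain $X$. Then $N_r(X)\le3/2$.

Suppose that binary $U,V$ have error less than $k$. Fewer than $k$ entries are then wrong. So one of the $k$ groups of three rows is fitted exactly, and so is one of the $k$ groups of $r$ columns.

The last $r$ rows of $U$, multiplied by this group of columns of $V$, give $I_r$. Two square binary matrices with product $I_r$ are permutation matrices, so after relabeling the rank-one terms both equal $I_r$. The exactly fitted group of rows of $U$ must then equal $T$.

The last column $v$ of $V$ therefore satisfies $Tv=e$. Adding these three equations gives $2(v_1+v_2+v_3)=3$, which is impossible. Hence $B_r(X)\ge k$, and $k$ is arbitrary. $\square$

## 6. Conclusion

For binary data and rank one, requiring binary factors increases the L1 error by at most the factor $\gamma_*=1.1134\ldots$, and this constant cannot be lowered. The output of any rank-one L1-NMF algorithm can be rounded within this factor in nearly linear time. When the zeros have weight $\lambda\le1/10$, the sharp factor is $1/(2\lambda)$. A constant factor still exists at rank two, and none exists from rank three on.

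Two values remain undetermined. We locate $\Gamma_2$ only in $[\gamma_*,7]$, and for $1/10<\lambda<1$ we determine $\Gamma_1(\lambda)$ only up to the factor $2\gamma_*$.
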